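# A Sharp Convergence Threshold for Latent Maximum Entropy Training on Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent maximum entropy models are trained by an EM algorithm whose $j$th M step consists of $K_j$ iterative scaling updates. For finite sample spaces and nondecreasing $K_j$, we prove that the fitted distributions converge for every model, data set and starting point if and only if $\sum_j 1/(jK_j)<\infty$. No compactness is assumed, and the parameters may diverge. Thus about $(\log j)^{1+a}$ updates per M step suffice for any $a>0$, while $\log j$ updates, or any fixed number, do not.

## 1 Introduction

Wang, Rosenfeld, Zhao and Schuurmans [20] extended the maximum entropy principle to data with hidden variables; see also [22]. Their algorithm, LME-EM, replaces the M step of EM [6] by $K$ updates of generalized or improved iterative scaling (GIS [4], IIS [5]). The case $K=1$ is Riezler's IM algorithm [17]. The theorem of [20] states that the likelihood increases and that limit points of the parameters are stationary. Its proof uses the compactness condition of Wu [23]. It does not show that the fitted distributions converge, and it says nothing about them when the parameters escape to infinity.

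Later work has strengthened the theory of EM and its relatives. Kunstner, Kumar and Schmidt [8] give rates for a measure of stationarity in exponential families. Noll [15] proves convergence of EM iterates under definability hypotheses. Chen, Fan and So [2] prove convergence of bounded Bregman proximal iterates, with limits on the boundary allowed. In the other direction, Boyles [1] showed that a generalized EM sequence can circle forever. To our knowledge, no earlier result determines how much iterative scaling is needed for convergence when the parameters are unbounded.

We answer this question for finite sample spaces and nondecreasing numbers $K_j$ of updates. If $\sum_j1/(jK_j)<\infty$, the distributions converge to a single solution of the latent maximum entropy (LME) constraints, under both GIS and IIS. If the series diverges, they fail to converge in one fixed model with twelve states, from an open set of starting points.

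## 2 Motivation

The LME constraints usually have many solutions, and the principle ranks them by entropy [21]. A run of the algorithm should therefore deliver one distribution with one entropy. A small model shows what can go wrong.

**Example:** Let $S_1=\{(\pm1,0)\}$ and $S_2=\{(\pm2,\pm1)\}$, with independent signs. A state is $x=(\bar x,x_3)$, where $\bar x\in S_1\cup S_2$ and $x_3\in\{0,1\}$. We observe $Y=k$ if $x_3=0$ and $\bar x\in S_k$, and $Y=3$ if $x_3=1$. With $a_1=(1,1)$ and $a_2=(1,2)$, take the five features

$$f_i^{\pm}(x)=4\pm a_i\cdot\bar x+i\,x_3\quad(i=1,2),\qquad f_5(x)=6(1-x_3).\tag{1}$$

They are nonnegative integers with constant sum 22, so GIS and IIS coincide. The observed frequencies of $Y=1,2,3$ are $1-\tau,\ \tau,\ 0$, where $\tau$ is a rational number slightly larger than $2/3$.

Since $Y=3$ is never seen, training drives $\varepsilon=P(x_3=1)$ to zero. The likelihood has no stationary point at finite parameters, and the theorem of [20] does not describe the limit. At $\varepsilon=0$ the best distributions form a closed curve.

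Heuristically, $\varepsilon$ is of order $1/(jK_j)$ after $j$ rounds, and each unfinished M step pushes the distribution along the curve by an amount of order $\varepsilon$. Section 5 proves that these pushes prevent convergence when $\sum_j 1/(jK_j)=\infty$. Section 4 proves that no finite model needs a faster schedule.

## 3 The Training Algorithm with a Schedule

Let $\mathcal X$ be a finite set, let $Y:\mathcal X\to\mathcal Y$ be the observation map, and let $\tilde p$ be a distribution on $Y(\mathcal X)$. Call $y$ *observed* if $\tilde p(y)>0$. Let $f=(f_1,\dots,f_N)$ be nonnegative real features. We assume throughout that each $f_i$ is positive at some $x$ with $Y(x)$ observed; otherwise its scaling update has no well-defined finite value.

A distribution $p$ on $\mathcal X$ is *feasible* if $p(y)>0$ for all observed $y$ and it satisfies the LME constraints

$$E_p f=\sum_y\tilde p(y)\,E_p[f\mid Y=y].\tag{2}$$

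For $\lambda\in\mathbb R^N$ put

$$p_\lambda(x)=Z_\lambda^{-1}e^{\lambda\cdot f(x)},\qquad q_\lambda(x)=\tilde p(Y(x))\,p_\lambda(x\mid Y(x)),\qquad L(\lambda)=\sum_y\tilde p(y)\log p_\lambda(y).$$

Write $m(\lambda)=E_{p_\lambda}f$ and $b(\lambda)=E_{q_\lambda}f$. Then $\nabla L=b-m$.

Fix a positive function $F$ on $\mathcal X$ with $F\ge\sum_if_i$. A *scaling update* toward a positive target $b$ replaces $\lambda$ by $\lambda+\gamma$, where $\gamma_i$ is the unique solution of

$$\sum_xp_\lambda(x)f_i(x)e^{\gamma_iF(x)}=b_i,\qquad i=1,\dots,N.\tag{3}$$

A constant $F$ gives GIS. Taking $F=\sum_if_i$ wherever this sum is positive gives IIS.

**LME-EM with schedule $(K_j)$:** Choose $\lambda^{(1)}$. For $j=1,2,\dots$:

*E step:* compute $b^{(j)}=b(\lambda^{(j)})$.

*M step:* obtain $\lambda^{(j+1)}$ from $\lambda^{(j)}$ by $K_j\ge1$ scaling updates toward $b^{(j)}$.

The algorithm of [20] is the case of constant $K_j$. We write $p^{(j)},q^{(j)},m^{(j)}$ for the quantities at $\lambda^{(j)}$, and set

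$$\delta_j=L(\lambda^{(j+1)})-L(\lambda^{(j)}),\qquad r_j=b^{(j)}-m^{(j+1)},\qquad d_j=\sqrt{q^{(j+1)}}-\sqrt{q^{(j)}}.$$

Thus $r_j$ is the residual left by the M step. With $Q_j(\lambda)=\lambda\cdot b^{(j)}-\log Z_\lambda$, the usual EM decomposition reads

$$\delta_j=Q_j(\lambda^{(j+1)})-Q_j(\lambda^{(j)})+\mathrm{KL}(q^{(j)}\Vert q^{(j+1)}).\tag{4}$$

## 4 Convergence

**Theorem:** *Consider LME-EM on finite sample spaces, as in Section 3, with a nondecreasing schedule $(K_j)$.*

*(a) The likelihood is nondecreasing. Every limit point of $p^{(j)}$, including any with zero entries, is feasible and has maximum entropy among the distributions with its feature expectations.*

*(b) If $\sum_j1/(jK_j)<\infty$, then for every model, data set and starting point the whole sequence $p^{(j)}$ converges.*

*(c) For the model (1) there are a rational $\tau$ and a nonempty open set of starting points, both independent of the schedule, with the following property. If $\sum_j1/(jK_j)=\infty$, then from each of these starting points neither $p^{(j)}$ nor its entropy converges.*

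**Proof:** We prove (a) and (b) here, and (c) in Section 5. Norms are Euclidean. Positive constants $c,C$, and those in $O(\cdot)$, never depend on an iteration index.

*Step 1: the residual of the inner loop.* The difficulty is to get a bound that stays uniform as probabilities tend to zero.

**Lemma 1:** *Each scaling update toward $b$ increases $Q(\lambda)=\lambda\cdot b-\log Z_\lambda$ or leaves it unchanged. Suppose that $K$ consecutive updates, passing through the means $m^0,\dots,m^K$, increase $Q$ by at most $\delta\le1$ in total. Then*

$$\sum_{s<K}|b-m^s|^2\le C\delta,\qquad |b-m^K|\le C\Big(\sqrt{\delta/K}+\delta^{\frac12+\frac1{4N+6}}\Big),$$

*where $C$ depends only on $f$ and $F$.*

**Proof:** First consider one update, from $p$ with mean $m$ to $p^+$ with mean $m^+$. As in [5], the bound $-\log t\ge1-t$ and Jensen's inequality show that the gain in $Q$ is at least

$$\gamma\cdot b-\sum_{x,i}p(x)\frac{f_i(x)}{F(x)}\big(e^{\gamma_iF(x)}-1\big).$$

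Substitute (3) and use $te^t-e^t+1\ge(e^{t/2}-1)^2$. The gain is then at least

$$\alpha^2:=\sum_{x,i}p(x)\frac{f_i(x)}{F(x)}\big(e^{\gamma_iF(x)/2}-1\big)^2 .$$

Let $\bar\gamma_i=\gamma_i$ if $|\gamma_i|\le1$, and $\bar\gamma_i=0$ otherwise. The definition of $\alpha$ gives

$$\sum_im_i\bar\gamma_i^2\le C\alpha^2,\qquad\text{and}\qquad m_i+b_i\le C\alpha^2\ \text{ whenever }|\gamma_i|>1.\tag{5}$$

We claim that

$$p(x)e^{\gamma\cdot f(x)}=p(x)\big(1+\bar\gamma\cdot f(x)\big)+O(\alpha^2).$$

If $f_i(x)=0$ for all $i$ with $|\gamma_i|>1$, this is Taylor's formula and (5). Otherwise $p(x)=O(\alpha^2)$ by (5), since $\mathcal X$ is finite. In that case the left side is at most $p(x)$ times the largest of $1$ and the numbers $e^{\gamma_lF(x)}$ with $f_l(x)>0$. This is also $O(\alpha^2)$, by (3) and (5).

Now normalize, using $\bar\gamma\cdot m=O(\alpha)$. We get

$$p^+(x)=p(x)\big(1+\bar\gamma\cdot(f(x)-m)\big)+O(\alpha^2).$$

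(The estimate is trivial unless $\alpha$ is small.) In particular $|p^+(x)-p(x)|\le C(\alpha\sqrt{p(x)}+\alpha^2)$. Put $D=\operatorname{diag}(E_p[Ff_i])$ and $\Sigma=\operatorname{Cov}_p f$. Together with (3) and (5), these estimates give

$$b-m=D\bar\gamma+O(\alpha^2),\qquad m^+-m=\Sigma\bar\gamma+O(\alpha^2),\qquad|\sqrt{p^+}-\sqrt p|\le C\alpha.\tag{6}$$

Thus $|b-m|\le C\alpha$. Since $\sum_s\alpha_s^2\le\delta$, the first inequality of the lemma follows.

For the second, fix $1\le k\le K$. One of the last $k$ updates has $\alpha^2\le\delta/k$. Renumber so that it is update $0$ and the loop ends after $n\le k$ updates. With $\beta=\sqrt{k\delta}$, we have $|\sqrt{p^s}-\sqrt{p^0}|\le C\beta$ for $s\le n$. Hence

$$|p^s(x)-p^0(x)|\le C\big(\beta\sqrt{p^s(x)}+\beta^2\big),$$

and (5) gives

$$\sum_x|p^s(x)-p^0(x)|\,f_i(x)\,|\bar\gamma_i^s|\le C\beta^2 .$$

Also $|m^s-m^0|\,|m^s\cdot\bar\gamma^s|\le C\beta^2$. So in (6) we may freeze $D$ and $\Sigma$ at their values at update $0$, with an error $O(\beta^2)$.

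Since $|\Sigma_{li}|\le Cm_i^0\le CD_{ii}$, the matrix $T=I-\Sigma D^{-1}$ has bounded entries. Consequently

$$b-m^{s+1}=T(b-m^s)+O(\beta^2).$$

By Cauchy–Schwarz, $(v\cdot f)^2\le F\sum_if_iv_i^2$, so $0\preceq\Sigma\preceq D$. Therefore $D^{-1/2}TD^{1/2}$ is symmetric with spectrum in $[0,1]$. This has two consequences:

- $|T^nD\bar\gamma^0|\le C|D^{1/2}\bar\gamma^0|\le C\sqrt{\delta/k}$.
- In a Schur form of $T$, the diagonal has norm at most 1 and the strictly triangular part is bounded. Hence $\|T^s\|\le C(1+s)^{N-1}$.

Iterating the recursion from $b-m^0=D\bar\gamma^0+O(\beta^2)$ gives

$$|b-m^n|\le C\big(\sqrt{\delta/k}+k^{N+1}\delta\big).$$

If $\delta=0$ we are done. Otherwise take $k=\min(K,\lceil\delta^{-1/(2N+3)}\rceil)$. ∎

*Step 2: limit points.* By (4) and Lemma 1, $\delta_j\ge\mathrm{KL}(q^{(j)}\Vert q^{(j+1)})\ge|d_j|^2$, and $\delta_j$ also bounds the gain in $Q_j$. Since $L\le0$, we have $\sum_j\delta_j<\infty$. Hence $d_j\to0$ and $r_j\to0$.

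Let $J(\lambda)$ be the Jacobian of $\lambda\mapsto\sqrt{q_\lambda}$. Its row $x$ is $\frac12\sqrt{q_\lambda(x)}\,g_\lambda(x)$, where $g_\lambda(x)=f(x)-E_{p_\lambda}[f\mid Y=Y(x)]$. The distributions $q^{(j)}$ and $q^{(j+1)}$ have the same $Y$-marginal, so

$$b^{(j+1)}-b^{(j)}=\sum_x\Big(2\sqrt{q^{(j+1)}(x)}\,d_j(x)-d_j(x)^2\Big)g_{\lambda^{(j+1)}}(x).$$

It follows that

$$\nabla L(\lambda^{(j+1)})=4J(\lambda^{(j+1)})^{\top}d_j+r_j+O(\delta_j).\tag{7}$$

In particular $\nabla L(\lambda^{(j)})\to0$. Monotonicity of $L$ keeps $p^{(j)}(y)$ bounded below for observed $y$. So every limit point $p$ is feasible.

Let $p'$ be any distribution with $E_{p'}f=E_pf$. Along a subsequence tending to $p$, the vector $p^{(j)}+\frac12(p'-p)$ is eventually a distribution, and it has the same feature expectations as $p^{(j)}$. A log-linear distribution maximizes the entropy $H$ given its feature expectations. Passing to the limit,

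$$H(p)\ge H\big(\tfrac12(p+p')\big)\ge\tfrac12\big(H(p)+H(p')\big).$$

This proves (a).

By strict concavity of $H$, a limit point is determined by its feature expectations. Since $m^{(j+1)}=b^{(j)}-r_j$, to prove (b) it suffices to show that $q^{(j)}$ converges.

Put $\Delta(\lambda)=\lim_jL(\lambda^{(j)})-L(\lambda)$ and $\Delta_j=\Delta(\lambda^{(j)})$. If some $\Delta_j$ is zero, then $q^{(j)}$ is eventually constant. So assume that all $\Delta_j$ are positive, and let

$$U=\{\lambda:0<\Delta(\lambda)<\Delta_1+1\}.$$

*Step 3: a gradient inequality with two parts.* Below, *definable* refers to the real field with restricted analytic functions and all real power functions. This structure is o-minimal and polynomially bounded [12]. On $U$ the observed probabilities are bounded below, so $L$ involves only the logarithm on a compact interval. Hence $U$, and the maps $\Delta,p_\lambda,q_\lambda,J,\nabla L$ on $U$, are definable in the variables $e^{\lambda_i}$.

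We use the following facts [7, 12]:

- A definable family of nonempty sets has a definable selection.
- A definable function $h(t)$ is $C^1$ and monotone for small $t>0$. It either vanishes for small $t$ or is asymptotic to $At^a$ with $A\ne0$.
- In a definable family of such functions, only finitely many exponents $a$ occur.

By l'Hôpital's rule, $th'/h\to a$ in the nonvanishing case, and $th'\to0$ whenever $h$ is bounded. The next proof adapts Kurdyka's argument along a curve [9].

**Lemma 2:** *There is $\theta\in(0,\frac1{4N+6}]$ with the following property. If $\Delta(\lambda)>0$ is small enough and $\nabla L(\lambda)=J(\lambda)^\top v+\rho$, then*

$$\Delta(\lambda)\le C\big(|\rho|+\Delta(\lambda)^\theta|v|\big).$$

**Proof:** For $0<\sigma\le1$ and $0<t<\Delta_1$, let $\varphi(\sigma,t)$ be the infimum of $|\rho|+\sigma|v|$ over all triples $(\lambda,v,\rho)$ with $\Delta(\lambda)=t$ and $\nabla L(\lambda)=J(\lambda)^\top v+\rho$. Such triples exist by the intermediate value theorem. Select one with $|\rho|+\sigma|v|\le\varphi(\sigma,t)+t^2$, so that $e^{\lambda_i},v,\rho$ are definable in $(\sigma,t)$.

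Fix $\sigma$ and differentiate the identity $\Delta(\lambda)=t$ for small $t$:

$$-t=v\cdot t\,\partial_t\sqrt{q_\lambda}+\rho\cdot t\,\partial_t\lambda .$$

As $t\to0$, we have $t\,\partial_t\sqrt{q_\lambda}\to0$. Also $t\,\partial_t\lambda_i$ tends to the exponent of $e^{\lambda_i}$, which lies in a finite set independent of $\sigma$. So there is $C_0$, independent of $\sigma$, such that $t\le C_0(|\rho|+\sigma|v|)$ for all $t$ below a threshold depending on $\sigma$. After lowering the threshold, $\varphi(\sigma,t)\ge t/(2C_0)$.

It follows that $\inf\{\sigma:\varphi(\sigma,t)\ge t/(2C_0)\}$ is defined for small $t$ and tends to zero with $t$. Being definable, it is less than $t^\theta$ for small $t$ and all sufficiently small $\theta>0$. Since $\varphi$ is nondecreasing in $\sigma$, we obtain $\varphi(t^\theta,t)\ge t/(2C_0)$. ∎

*Step 4: summability.* Apply Lemma 2 to (7). Since $\Delta_j=\Delta_{j+1}+\delta_j$ and $\delta_j\le\Delta_j^\theta\sqrt{\delta_j}$ for large $j$, we get

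$$\Delta_j\le C\big(|r_j|+\Delta_j^\theta\sqrt{\delta_j}\big).\tag{8}$$

Let $\omega_j=K_j^{-1/2}+\Delta_j^\theta$, which is nonincreasing. Lemma 1 and (8) give

$$\Delta_j+|r_j|\le C\omega_j\sqrt{\delta_j}.$$

Therefore

$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\delta_j}{\Delta_j^2}\ge\frac c{\omega_j^2}.$$

Summing shows first that $\Delta_n\le C/n$, and then that $\Delta_{2n}\le C\omega_n^2/n$. By Cauchy–Schwarz,

$$\sum_{2n\le j<4n}(\Delta_j+|r_j|)\le C\omega_n\sqrt{n\Delta_{2n}}\le C\omega_n^2\le C\big(K_n^{-1}+n^{-2\theta}\big).$$

By Cauchy condensation, the hypothesis of (b) is equivalent to $\sum_l1/K_{2^l}<\infty$. Summing over $n=2^l$ yields

$$\sum_j(\Delta_j+|r_j|)<\infty.\tag{9}$$

*Step 5: test functions.* We do not bound the length of the path $q^{(j)}$. Instead we show that enough functions of it converge. The construction uses Mostowski's Lipschitz stratifications [13], which have been applied to subgradient methods in [3, 11].

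**Lemma 3:** *Let $X\subset\mathbb R^d$ be a closed cube, let $M_1,\dots,M_l\subset X$ be definable, and let $z_0\ne z_1$ be points of $X$. There is a function $\Phi:\mathbb R^d\to\mathbb R$ with Lipschitz gradient such that $\Phi(z_0)\ne\Phi(z_1)$ and, for each $i$ and each $z\in M_i$, the vector $\nabla\Phi(z)$ is the velocity at $z$ of a $C^1$ curve in $M_i$.*

**Proof:** By [14, Theorem 2.6], $X$ has a Lipschitz stratification compatible with the $M_i$, $\{z_0\}$ and $\{z_1\}$. This is a chain of closed definable sets $X^0\subset\dots\subset X^d=X$, where $X^0$ is finite and each $X^k\setminus X^{k-1}$ is empty or a $k$-dimensional $C^1$ manifold. The points of $X^0$ and the components of these manifolds are the strata, and each given set is a union of strata. In particular $z_0,z_1\in X^0$.

Let $P_z$ be the orthogonal projection onto the tangent space of the stratum through $z$. Call a vector field $v$ *tangent* if $P_zv(z)=v(z)$ on its domain. For $k\ge1$, a Lipschitz stratification has the following properties ([13]; [16, Proposition 1.5]).

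(S1) $\|P_z-P_{z'}\|\le C|z-z'|/\operatorname{dist}(z,X^{k-1})$ for $z,z'\in X^k\setminus X^{k-1}$.

(S2) Every Lipschitz tangent field on $X^{k-1}$ extends to a Lipschitz tangent field on $X^k$.

By [10], each $X^k\setminus X^{k-1}$ is a finite union of sets $\Gamma$ in which any two points $z,z'$ are joined by an arc of length at most $C|z-z'|$. We treat these sets one at a time, in order of increasing $k$.

Start with a smooth, compactly supported $\Phi$ that is constant near each point of $X^0$ and separates $z_0$ from $z_1$. Suppose that $\nabla\Phi$ is Lipschitz and is tangent on a set $E$ with $X^{k-1}\subset E\subset X^k$. Let $\Gamma\subset X^k\setminus X^{k-1}$ be the next set. On $X^k$ define

$$e(z)=(I-P_z)\nabla\Phi(z).$$

This field vanishes on $E$.

It is also Lipschitz. To see this, let $v$ be an extension of $\nabla\Phi|_{X^{k-1}}$ given by (S2). Then $e=(I-P)(\nabla\Phi-v)$. The field $\nabla\Phi-v$ is Lipschitz and has norm at most $C\operatorname{dist}(\cdot,X^{k-1})$. With (S1), this gives the Lipschitz bound for two points outside $X^{k-1}$. If one point is in $X^{k-1}$, the bound on the norm suffices.

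Next we show that

$$|e(z)\cdot(z'-z)|\le C|z-z'|^2\qquad(z,z'\in E\cup\Gamma).$$

If either point lies in $E$, then $|e(z)|\le C|z-z'|$ and this is clear. Otherwise join the points by a short arc $\zeta$ in $\Gamma$, parametrized by length. Since $e(\zeta)\cdot\zeta'=0$ almost everywhere,

$$e(z)\cdot(z'-z)=\int\big(e(z)-e(\zeta(t))\big)\cdot\zeta'(t)\,dt=O(|z-z'|^2).$$

These are the hypotheses of Whitney's $C^{1,1}$ extension theorem [19, Chapter VI] for the value $0$ and the gradient $e$ on the closure of $E\cup\Gamma$. So there is $\psi$ with Lipschitz gradient such that $\psi=0$ and $\nabla\psi=e$ on $E\cup\Gamma$.

Replace $\Phi$ by $\Phi-\psi$. Its gradient is now tangent on $E\cup\Gamma$, and its values on $X^0$ are unchanged. After finitely many replacements, $\nabla\Phi$ is tangent on all of $X$. ∎

*Step 6: uniqueness of the limit.* Define

$$z(\lambda)=\big(\sqrt{q_\lambda},\ \Delta(\lambda)\,p_\lambda\big)\in\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X},$$

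and denote the two blocks of coordinates by $(\xi,w)$. The set $M=z(U)$ is bounded and definable. Suppose that $z^{(j)}=z(\lambda^{(j)})$ has two distinct limit points.

Apply Lemma 3 to these two points, in a cube centered at the origin that contains $M$. As the sets $M_i$, take $M$ and the sections $\{w_x=0\}$ of the cube. Then $\partial\Phi/\partial w_x$ vanishes on the section $\{w_x=0\}$. Since it is Lipschitz,

$$|\partial\Phi/\partial w_x|\le Cw_x\quad\text{on }M.\tag{10}$$

There is a linear map $\Lambda$ such that $p_{\Lambda\log w}=p_\lambda$ whenever $w$ is a positive multiple of $p_\lambda$. To obtain it, solve the linear system $\log w=\lambda\cdot f+\text{constant}$ by a pseudoinverse.

Take a curve $(\xi(t),w(t))$ in $M$ through $z^{(j+1)}$ with velocity $\nabla\Phi(z^{(j+1)})$. It equals $z(\Lambda\log w(t))$. Put $\eta_j=\Lambda(w'/w)$, evaluated at $z^{(j+1)}$. The quantities $J$ and $\nabla L$ depend on $\lambda$ only through $p_\lambda$, and $\Delta=\sum_xw_x$ on $M$. So the chain rule and (10) give

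$$|\eta_j|\le C,\qquad\nabla_\xi\Phi(z^{(j+1)})=J(\lambda^{(j+1)})\eta_j,\qquad|\nabla L(\lambda^{(j+1)})\cdot\eta_j|\le C\Delta_{j+1}.$$

From $z^{(j)}$ to $z^{(j+1)}$, the block $w$ moves by $O(\Delta_j)$. The block $\xi$ moves by $d_j$, and $|d_j|^2\le\delta_j\le\Delta_j$. Taylor's formula at $z^{(j+1)}$ and (7) therefore give

$$\begin{aligned}\Phi(z^{(j+1)})-\Phi(z^{(j)})&=\eta_j\cdot J(\lambda^{(j+1)})^\top d_j+O(\Delta_j)\\&=\tfrac14\,\eta_j\cdot\big(\nabla L(\lambda^{(j+1)})-r_j\big)+O(\Delta_j)\\&=O(\Delta_j+|r_j|).\end{aligned}$$

By (9), $\Phi(z^{(j)})$ converges. This is impossible, because $\Phi$ separates two limit points. Hence $q^{(j)}$ converges, and (b) follows. ∎

**Remark:** The same proof gives a stopping rule for other inner solvers. On a finite sample space, $p^{(j)}$ converges whenever the M steps do not decrease $Q_j$ and $\sum_j|r_j|<\infty$. Indeed, (8) and Young's inequality give $\Delta_j\le C(|r_j|+\delta_j\Delta_j^{2\theta-1})$. The last term is at most $C(\Delta_j^{2\theta}-\Delta_{j+1}^{2\theta})$, so (9) holds.

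## 5 Example Revisited

We now prove (c).

*The model.* Under the features (1), $\bar x$ and $x_3$ are independent. The law of $\bar x$ is $\pi_u(\bar x)\propto e^{u\cdot\bar x}$, and $P(x_3=1)=\varepsilon$, where

$$u=\sum_{i=1}^2(\lambda_i^+-\lambda_i^-)a_i,\qquad\log\frac\varepsilon{1-\varepsilon}=\sum_{i=1}^2i(\lambda_i^++\lambda_i^-)-6\lambda_5 .$$

Let $\nu(u)$ and $\Sigma(u)$ be the mean and covariance of $\pi_u$. Let $h(u)=\pi_u(S_2)$, and put

$$R(u)=\log\frac{h}{1-h}=\log\frac{2\cosh2u_1\cosh u_2}{\cosh u_1}.$$

The function $R$ tends to infinity with $|u|$, and its only critical point is $0$. There $h=2/3$, $\nabla^2R=\operatorname{diag}(3,1)$ and $\Sigma=\operatorname{diag}(3,2/3)$. For $\tau$ slightly above $2/3$, the set $\mathcal C=\{h=\tau\}$ is therefore a small simple closed analytic curve around $0$.

The likelihood is

$$L=\ell(u)+\log(1-\varepsilon),\qquad\ell=\tau\log h+(1-\tau)\log(1-h),$$

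and $\ell$ is maximal exactly on $\mathcal C$. The E step gives $x_3$ the mean $0$ and gives $\bar x$ the mean

$$\beta=\nu(u)+\kappa\nabla R(u),\qquad\kappa=\tau-h(u).$$

By (3) with $F=22$, one scaling update toward this target is

$$u^+=u+\frac1{11}\sum_{i=1}^2a_i\Big[\operatorname{artanh}\frac{a_i\cdot\beta}4-\operatorname{artanh}\frac{a_i\cdot\nu(u)}{4+i\varepsilon}\Big].$$

Put $\rho=\beta-\nu(u)$. For $u$ in a compact set and small $\rho,\varepsilon$, Taylor expansion gives

$$u^+-u=G(u)\big(\rho+\varepsilon V(u)\big)+O(|\rho|^2+\varepsilon^2),\qquad\log\frac{\varepsilon^+}\varepsilon=O(|\rho|+\varepsilon),\tag{11}$$

where

$$G=\frac4{11}\sum_{i=1}^2\frac{a_ia_i^\top}{16-(a_i\cdot\nu)^2},\qquad V=\frac14\begin{pmatrix}0&-2\\1&3\end{pmatrix}\nu .$$

The vector $V$ is determined by the equations $a_i\cdot V=i\,(a_i\cdot\nu)/4$.

We fix a rational $\tau>2/3$ close enough to $2/3$ that the following three properties hold.

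(i) *The eigenvalues of $G\Sigma$ lie in $(0,1)$ near $\mathcal C$.* Both matrices are positive definite, and the trace of their product at $u=0$ is $7/33$.

(ii) *The vectors $\nabla R$ and $V$ are linearly independent on $\mathcal C$.* Indeed,

$$4\det(\nabla R,V)=(3u_1+u_2)^2+\tfrac13u_2^2+O(|u|^3).$$

(iii) *The entropy $H(\pi_u)$ is not constant on any arc of $\mathcal C$.* We have $H(\pi_u)=\log6-\frac32u_1^2-\frac13u_2^2+O(|u|^3)$. If $R=\log2+t$ on $\mathcal C$, then $\log6-H$ equals $t+o(t)$ where $\mathcal C$ meets the first axis, and $\frac23t+o(t)$ where it meets the second. So $H$ is not constant on $\mathcal C$, and analyticity gives the claim.

Start anywhere in the nonempty open set $\{\lambda:L(\lambda)>\ell(0)\}$. Write $u_j,\varepsilon_j,\kappa_j$ for the values at $\lambda^{(j)}$. By monotonicity, $u_j$ stays in a compact set that excludes $0$. Since $\nabla L(\lambda^{(j)})\to0$, we have $\varepsilon_j\to0$ and $\kappa_j\to0$. Thus $u_j$ approaches $\mathcal C$. All estimates below are for large $j$.

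*One M step.* Let $u^s,\varepsilon^s,\rho^s$ be the inner iterates of the $j$th M step. Lemma 1 gives

$$\sum_{s\le K_j}\big(|\rho^s|^2+(\varepsilon^s)^2\big)\le C\delta_j .$$

The map $\nu$ is a diffeomorphism onto an open set, so $|u^s-u_j|\le C\sqrt{\delta_j}$. By (11), $|\varepsilon^{s+1}-\varepsilon^s|\le C\varepsilon^s(|\rho^s|+\varepsilon^s)$. Summing over $s$,

$$\varepsilon^s=\varepsilon_j+O(\delta_j)\qquad(0\le s\le K_j).\tag{12}$$

We can therefore evaluate all coefficients in (11) at $u_j$:

$$u^{s+1}-u_j=(I-G\Sigma)(u^s-u_j)+G(\kappa_j\nabla R+\varepsilon_jV)+O(\delta_j).$$

By (i), the powers of $I-G\Sigma$ decay geometrically. Hence, however large $K_j$ is,

$$u_{j+1}-u_j=P_j(\kappa_j\nabla R+\varepsilon_jV)+O(\delta_j),\qquad P_j=\sum_{s<K_j}(I-G\Sigma)^sG.\tag{13}$$

The matrix $P_j$ is symmetric and satisfies $G\preceq P_j\preceq\Sigma^{-1}$.

Suppose now that $u_j$ converges to some $u_*\in\mathcal C$. We show that this forces $\sum_j1/(jK_j)<\infty$.

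*Convergence makes $\varepsilon_j$ summable.* The sequence $K_j$ is eventually constant or tends to infinity. So $P_j$ tends to a positive definite matrix $P\preceq\Sigma(u_*)^{-1}$. Put $n_*=\nabla R(u_*)$. Since $\nabla h=h(1-h)\nabla R$, equation (13) gives

$$\kappa_{j+1}=(1-\chi+o(1))\kappa_j+O(\varepsilon_j+\delta_j),\qquad\chi=\tau(1-\tau)\,n_*^\top Pn_* .$$

The vector $n_*$ is the difference of the conditional means of $\bar x$ on $S_2$ and $S_1$. The law of total covariance therefore gives $\tau(1-\tau)n_*n_*^\top\preceq\Sigma(u_*)$. Hence $0<\chi\le1$, and

$$\sum_{j\le n}|\kappa_j|\le C+C\sum_{j\le n}\varepsilon_j.\tag{14}$$

By (ii), there is a vector $v$ with $v\cdot Pn_*=0$ and $v\cdot PV(u_*)=1$. Then (13) gives

$$v\cdot(u_{j+1}-u_j)=(1+o(1))\varepsilon_j+o(|\kappa_j|)+O(\delta_j).$$

If $\sum_j\varepsilon_j$ diverged, this and (14) would force $v\cdot u_j\to\infty$. Hence

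$$\sum_j\varepsilon_j<\infty,\qquad\sum_j|\kappa_j|<\infty.\tag{15}$$

*The probability $\varepsilon_j$ cannot fall too fast.* Let $E_j=\sum_{s<K_j}\varepsilon^s$, the sum being taken in the $j$th M step, and let $T_n=\sum_{j<n}E_j$. By (11),

$$\rho^{s+1}=\big(I-\Sigma(u_*)G(u_*)+o(1)\big)\rho^s+O(\varepsilon^s),$$

uniformly in $s$ as $j\to\infty$. By (i), the matrix is a strict contraction in the norm $(\rho^\top G(u_*)\rho)^{1/2}$. Since $\rho^0=\kappa_j\nabla R(u_j)$, we get

$$\sum_{s<K_j}|\rho^s|\le C(|\kappa_j|+E_j).$$

Sum the second estimate in (11) over all updates before round $n$, and use (15). This gives $\varepsilon_n\ge c\,e^{-CT_n}$. Since $T_{n+1}-T_n\ge\varepsilon_n$, the sequence $e^{CT_n}$ increases by at least a fixed positive amount at each step. Thus

$$T_{n+1}\ge c\sum_{j\le n}\frac1j-C .$$

The weights $1/K_j$ are nonincreasing, so summation by parts and (12) give

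$$c\sum_{j\le n}\frac1{jK_j}-C\le\sum_{j\le n}\frac{E_j}{K_j}\le C+\sum_{j\le n}(\varepsilon_j+C\delta_j).$$

The right side is bounded by (15). So $\sum_j1/(jK_j)<\infty$, as claimed.

Consequently, if the series diverges, then $u_j$ does not converge, and neither does $p^{(j)}$. The sequence $u_j$ is bounded and its increments tend to zero. Its limit points therefore form a connected subset of $\mathcal C$ with more than one point, and this subset contains an arc. Finally $H(p^{(j)})=H(\pi_{u_j})+o(1)$, so by (iii) the entropy does not converge. This proves (c). ∎

## 6 Conclusion

On finite sample spaces, and for nondecreasing schedules, $\sum_j1/(jK_j)<\infty$ is the exact condition under which LME-EM always converges in distribution. The limit satisfies the LME constraints even when no finite parameter represents it. The schedule $K_j=\lceil\log^2(j+1)\rceil$ works for every finite model. With $K_j=\lceil\log(j+1)\rceil$, or with the fixed $K$ of [20], a run can approach the supremum of the likelihood while its entropy oscillates forever.

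The theorem does not assert that the limit has the largest entropy among all feasible distributions. It also does not cover infinite sample spaces, such as the Gaussian mixture example of [20]. Finding the threshold there, and for schedules that are not monotone, remains to be done.
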